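\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Expect}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\md}{\mathrm{d}}
\newcommand{\lhat}{\hat{\ell}}
\newcommand{\lho}{\hat{\ell}_\infty}
\newcommand{\Jtil}{\tilde{J}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{center}
{\LARGE Optimal scaling for the pseudo-marginal random walk Metropolis:
a short proof of insensitivity for arbitrary noise\par}

\vspace{1cm}
\textbf{Abstract}
\end{center}

In high dimensions the efficiency of the pseudo-marginal random walk
Metropolis algorithm is a function of the scaling and of the distribution
of the noise in the log-target. \cite{Sherlock:2016} showed that for
log-concave noise the optimal scaling lies between approximately $2.38$ and
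$2\sqrt{2}$, and that the efficiencies at any two scalings in this interval
have a ratio above $0.70$. We give a short proof of this theorem from two
monotonicity properties of a single function. The proof does not use
log-concavity, and so confirms the conjecture that the interval is valid
for every noise distribution. It also raises $0.70$ to $0.948$, which is
best possible to three decimal places.

\medskip
\textbf{Classification}: 65C05, 65C40.

\section{Introduction}
The pseudo-marginal Metropolis-Hastings algorithm
\citep{Beaumont:2003,AndrieuRoberts:2009} samples from a density $\pi(x)$,
$x\in\mathbb{R}^d$, using only unbiased estimates of it. Writing such an
estimate as $\pi(x)e^{w}$, we call $w$ the \textit{additive noise}. In the
random walk version of the algorithm (PsMRWM), a move from $x$ to $x^*$ is
proposed by adding a centred Gaussian jump of scale $\lambda$. A fresh
estimate, $\pi(x^*)e^{w^*}$, is then generated, and the pair $(x^*,w^*)$
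replaces $(x,w)$ with probability
$1\wedge[\pi(x^*)e^{w^*}]/[\pi(x)e^{w}]$.

The user must choose both $\lambda$ and the number, $m$, of particles or
importance samples behind each estimate. Changing $m$ changes the
distribution of the noise, usually in an unknown way. It is therefore
useful to know that a scaling which has been tuned under one noise
distribution will perform well under another.

\cite{STRR:2015} obtain the limit, as $d\rightarrow\infty$, of the expected
squared jumping distance (ESJD) of the PsMRWM in terms of a normalised
scaling, $\ell$. With no noise the best choice is $\lho\approx 2.38$
\citep{RGG:1997}. For Gaussian noise they show that the best choice tends
to $2\sqrt{2}$ as the variance grows.

\citet[Theorem 1]{Sherlock:2016} proves three general statements: the
optimal scaling is at least $\lho$; it is at most $2\sqrt{2}$ if the noise
has a log-concave density; and the efficiencies at any two scalings in
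$[\lho,2\sqrt{2}]$ have a ratio above $0.70$. The argument, which is the
only one that we know of, folds the ESJD into an integral over a half-line
and establishes four properties of the resulting two-variable kernel,
including a partial differential equation. The upper bound then needs an
integration by parts, with control of the boundary terms. Section 3 of that
article conjectures that log-concavity is unnecessary.

We work instead with the derivative of the acceptance rate. This is a
Gaussian density multiplied by a function, $k(\ell)$, which cannot decrease
and cannot grow faster than linearly. Integrating these two bounds gives
the whole theorem for an arbitrary noise distribution, with $0.948$ in
place of $0.70$.

The choice of $m$ is a separate question. \cite{Doucetetal:2015} address it
for Gaussian noise by optimising a bound on the computing time, and
\cite{Sherlock:2024} gives bounds and advice based on the second moment of
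the estimator. Neither is needed here.

Theorem \ref{thrm.main} is stated and proved in Section \ref{sect.main}.
Section \ref{sect.lcc} explains why log-concavity can be dropped, Section
\ref{sect.sharp} shows that the bounds are sharp, and Section
\ref{sect.discuss} discusses the scope of the result.

\section{Set-up and main theoretical result}
\label{sect.main}
\subsection{The efficiency function}
As in \cite{STRR:2015}, the chain is stationary and the noise at the
proposal, $W^*$, has a distribution, $g$, that does not depend on the
position. We allow $g$ to be any probability measure on $\mathbb{R}$ which
satisfies the unbiasedness condition $\int g(\md w)\,e^w=1$. The noise at
the current value, $W$, is then independent of $W^*$ and has distribution
$e^wg(\md w)$. Let $B:=W^*-W$, and let $\Phi$ and $\phi$ be the standard
Gaussian distribution function and density. For $\ell>0$ define
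\begin{equation}
\label{eqn.J}
\alpha(\ell):=2\,\Expect{\Phi\left(\frac{B}{\ell}-\frac{\ell}{2}\right)}
\qquad\mbox{and}\qquad
J(\ell):=\ell^2\alpha(\ell).
\end{equation}
Under regularity conditions on the targets, and with $\lambda$ equal to
$\ell$ divided by a target-dependent constant, these are the limiting
acceptance rate and the limiting rescaled ESJD
\citep[Theorem 1]{STRR:2015}. That result serves only to interpret $J$;
our proof starts from the definition \eqref{eqn.J}. The dependence of $J$
on $m$ is through $g$, and is left implicit.

\subsection{Insensitivity}
We compare $J$ with the two functions
\begin{equation}
\label{eqn.extremes}
J_\infty(\ell):=2\ell^2\Phi(-\ell/2)
\qquad\mbox{and}\qquad
\Jtil(\ell):=\ell^2e^{-\ell^2/8}.
\end{equation}
The first is the special case of $J$ with no noise, and its maximiser is
$\lho\approx 2.3812$. The second increases up to $\ell=2\sqrt{2}$ and
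decreases thereafter.

\begin{theorem}
\label{thrm.main}
For any noise distribution $g$ with $\int g(\md w)\,e^w=1$, the efficiency
function $J$ has a unique maximiser, $\lhat$, and the following hold.
\begin{enumerate}
\item $\lhat\ge\lho$.
\item $\lhat\le 2\sqrt{2}$.
\item $J(\ell_1)/J(\ell_2)>0.948$ for all
$\ell_1,\ell_2\in[\lho,2\sqrt{2}]$.
\end{enumerate}
\end{theorem}

\subsection*{Proof of Theorem \ref{thrm.main}}
From the distributions of $W$ and $W^*$, for any bounded measurable
$F:\mathbb{R}\rightarrow\mathbb{C}$,
\begin{equation}
\label{eqn.tilt}
\Expect{e^{B/2}F(B)}
=\iint g(\md w)\,g(\md w^*)\,e^{w/2}\,e^{w^*/2}\,F(w^*-w).
\end{equation}
The integral converges absolutely, since $\int g(\md w)\,e^{w/2}\le 1$ by
the Cauchy-Schwarz inequality. Define
\begin{equation}
\label{eqn.k}
k(\ell):=\Expect{e^{B/2}e^{-B^2/(2\ell^2)}}\in(0,1].
\end{equation}

\begin{lemma}
\label{lem.k}
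For all $u\ge\ell>0$,
\begin{enumerate}
\item $\alpha'(\ell)=-\phi(\ell/2)\,k(\ell)$;
\item $k(\ell)\le k(u)\le (u/\ell)\,k(\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Part 1}: with $y=B/\ell-\ell/2$, the derivative of $\Phi(y)$ in
$\ell$ is $-(1+y/\ell)\phi(y)$. This is at most $1+1/\ell$ in modulus, so we
may differentiate \eqref{eqn.J} under the expectation. Expanding the square
in $\phi(y)$ gives
\[
\alpha'(\ell)=-\phi(\ell/2)\,
\Expect{\left(1+\frac{2B}{\ell^2}\right)e^{B/2}e^{-B^2/(2\ell^2)}}.
\]
Swapping $w$ and $w^*$ shows that \eqref{eqn.tilt} vanishes when $F$ is
odd, so the term in $2B/\ell^2$ contributes nothing.

\textit{Part 2}: the first inequality is immediate from \eqref{eqn.k}. For
the second, substitute the Gaussian characteristic function,
$e^{-B^2/(2\ell^2)}=\ell\int\md t\,\phi(\ell t)e^{itB}$, into
\eqref{eqn.k}. When $F(b)=e^{itb}$, \eqref{eqn.tilt} factorises into an
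integral and its complex conjugate. Hence, by Fubini's theorem,
\begin{equation}
\label{eqn.square}
\frac{k(\ell)}{\ell}
=\int_{-\infty}^{\infty}\md t~\phi(\ell t)
\left|\int g(\md w)\,e^{(1/2+it)w}\right|^2,
\end{equation}
which is non-increasing in $\ell$ because $\phi(\ell t)$ is.
\end{proof}

By bounded convergence $\alpha(\ell)\rightarrow 0$ as
$\ell\rightarrow\infty$, so Part 1 of the lemma gives
$\alpha(\ell)=\int_\ell^\infty\md u~\phi(u/2)k(u)$. Inserting the two
bounds from Part 2 and integrating,
\begin{equation}
\label{eqn.alpha.bds}
2\Phi(-\ell/2)\,k(\ell)\;\le\;\alpha(\ell)\;\le\;
\frac{4}{\ell}\,\phi(\ell/2)\,k(\ell).
\end{equation}
Thus $r(\ell):=-\alpha'(\ell)/\alpha(\ell)=\phi(\ell/2)k(\ell)/\alpha(\ell)$
satisfies $\ell/4\le r(\ell)\le\phi(\ell/2)/[2\Phi(-\ell/2)]$. Since
$(\log J)'=2/\ell-r(\ell)$, this says exactly that
\begin{equation}
\label{eqn.sandwich}
(\log J_\infty)'\;\le\;(\log J)'\;\le\;(\log\Jtil)'.
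\end{equation}

\textit{Proof of uniqueness and of Parts 1 and 2}: the logarithm of
$\phi(\ell/2)/\alpha(\ell)$ has derivative $r(\ell)-\ell/4\ge 0$, so $r$ is
a product of two positive, non-decreasing functions. Hence $(\log J)'$ is
strictly decreasing, as is its special case $(\log J_\infty)'$. By
\eqref{eqn.sandwich}, $(\log J)'$ is non-negative at $\lho$ and
non-positive at $2\sqrt{2}$. It therefore has exactly one zero, which lies
in $[\lho,2\sqrt{2}]$ and is the maximiser of $J$.

\textit{Proof of Part 3}: on $[\lho,2\sqrt{2}]$, $J_\infty$ decreases and
$\Jtil$ increases. For $\ell_1\le\ell_2$ in this interval, integrating
\eqref{eqn.sandwich} from $\ell_1$ to $\ell_2$ therefore gives
\[
0.9492\ldots=\frac{J_\infty(2\sqrt{2})}{J_\infty(\lho)}
\le\frac{J(\ell_2)}{J(\ell_1)}
\le\frac{\Jtil(2\sqrt{2})}{\Jtil(\lho)}=1.0544\ldots.
\]
As $1/1.0545>0.948$, both the ratio and its reciprocal exceed $0.948$.
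\qed

\section{The log-concavity condition}
\label{sect.lcc}
Several ingredients above have precedents; equation numbers for
\cite{Sherlock:2016} refer to the arXiv version. The symmetry of
\eqref{eqn.tilt} is Equation (10) of that article. Part 1 of Lemma
\ref{lem.k} is an averaged form of its Equation (20), and the consequence
that $\alpha$ is decreasing is in Proposition 1 of \cite{STRR:2015}. The
left-hand inequality in \eqref{eqn.sandwich}, and the idea of integrating
bounds on $(\log J)'$ to obtain Part 3, also come from
\citet[Equation (15)]{Sherlock:2016}, where the upper bound is $2/\ell$
rather than $2/\ell-\ell/4$. The calculation in \eqref{eqn.square} is the
classical proof that the Gaussian kernel is positive definite. What is new
is its application to $k$, together with the recovery of $\alpha$ from its
derivative, which yields both sides of \eqref{eqn.alpha.bds} at once.

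To see where log-concavity has gone, suppose that $B$ has a density,
$\rho$, and set $h(b)=e^{b/2}\rho(b)$. The earlier proof uses log-concavity
to ensure that $h$ is non-increasing on $(0,\infty)$. This property can
fail, for example when $g$ is concentrated near two points. Our proof needs
only that the Fourier transform of $h$ be non-negative. That transform is
the squared modulus in \eqref{eqn.square}, so the requirement is always
met.

\section{Sharpness of the bounds}
\label{sect.sharp}
Both sides of \eqref{eqn.sandwich} are approached by Gaussian noise, the
case studied in Corollary 1 of \cite{STRR:2015}. If
$W^*\sim N(-\sigma^2/2,\sigma^2)$ then $B\sim N(-\sigma^2,2\sigma^2)$. With
$z:=\frac{1}{2}\sqrt{\ell^2+2\sigma^2}$, it follows that
\[
\alpha(\ell)=2\Phi(-z)
\qquad\mbox{and}\qquad
r(\ell)=\frac{\ell}{4}\times\frac{\phi(z)}{z\,\Phi(-z)}.
\]
The last factor tends to $1$ as $z\rightarrow\infty$. So, uniformly on
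$[\lho,2\sqrt{2}]$, $(\log J)'$ tends to $(\log J_\infty)'$ as
$\sigma\rightarrow 0$ and to $(\log\Jtil)'$ as $\sigma\rightarrow\infty$.
The optimal scaling accordingly tends to $\lho$ in the first limit and to
$2\sqrt{2}$ in the second. In the second limit, moreover,
\[
\frac{J(\lho)}{J(2\sqrt{2})}\rightarrow
\frac{\Jtil(\lho)}{\Jtil(2\sqrt{2})}\approx 0.9484.
\]
Thus the interval in Theorem \ref{thrm.main} cannot be shortened and
$0.948$ cannot be replaced by $0.949$, even for log-concave noise.

\section{Discussion}
\label{sect.discuss}
Since $2\sqrt{2}/\lho<1.19$, the optimal scalings for any two noise
distributions differ by less than $19\%$. A scaling that is optimal for one
of them achieves more than $94.8\%$ of the best possible efficiency for the
other. In the limiting regime, therefore, retuning $\lambda$ after a change
of $m$ gains little, whatever the estimator.

The modelling assumptions are those of \cite{Sherlock:2016}. The function
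$J$ is a high-dimensional limit, the distribution of the noise does not
vary with the position, and $J$ measures efficiency per unit of time only
if the cost of an iteration does not depend on the scaling. The
factorisation in \eqref{eqn.square} also uses the independence of $W$ and
$W^*$, so we make no claim for algorithms that correlate successive
estimates.

\end{document}
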